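# Stochastic Multi-Objective Bilevel Optimization: Optimal First-Order Complexity for Every Number of Objectives and Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the stochastic first-order complexity of finding a stationary point of the smooth Tchebycheff scalarization $\Phi$ of $m$ bilevel objectives. For every $m\ge2$ and every temperature $\tau\in(0,1]$, the number of oracle calls needed to reach $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ is, up to logarithmic factors,

$$\mathcal N=\frac1{\epsilon^2}+\frac{m+1/\epsilon}{\tau^2}+\frac{m}{\bar\tau^2\sqrt\epsilon}+\frac{\min\{m,\bar\tau^{-3/2}\}}{\bar\tau\,\epsilon^{3/2}},\qquad \bar\tau=\max\{\tau,\epsilon\}.$$

We give a fully first-order algorithm with this cost and a matching lower bound for all randomized algorithms. For fixed $\tau$ the cost is $\widetilde{\mathcal O}(\epsilon^{-2}+m\epsilon^{-1/2})$. Under the same assumptions, with weights of order one, the recent FOSMO method guarantees $\widetilde{\mathcal O}(m^{7/2}\epsilon^{-5/2})$.

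## 1 Introduction

In representation learning and hyperparameter tuning, one shared variable often serves several tasks, each of which trains its own model. This leads to the problem

$$\min_{x\in\mathbb R^{d_x}}(\phi_1(x),\dots,\phi_m(x)),\qquad \phi_i(x)=f_i(x,y_i^*(x)),\quad y_i^*(x)=\arg\min_y g_i(x,y),\tag{P}$$

where each $g_i(x,\cdot)$ is strongly convex. The hypergradient is the value at $(x,y_i^*(x))$ of

$$\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i.\tag{1}$$

Preference weights $w_i$ and reference values $r_i$ select a trade-off through the smooth Tchebycheff scalarization (Lin et al., 2024):

$$\Phi(x)=\tau\log\sum_{i=1}^m e^{\psi_i(x)/\tau},\qquad\psi_i=w_i(\phi_i-r_i).\tag{2}$$

Our starting point is FOSMO (Anonymous, 2027). Its main theorem gives $\mathbb E\|\nabla\Phi\|^2=\widetilde{\mathcal O}(T^{-2/5})$ after $T$ iterations, each of which queries all $m$ objectives. The temperature is treated as a constant.

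An optimal bound must overcome two obstacles. **a) Many objectives.** Any objective may come to dominate (2), yet following all of them accurately is wasteful. **b) Low temperature.** The curvature of $\Phi$ grows like $1/\tau$, and noise in the values is amplified by the same factor.

Our contributions are the following.

- We give a fully first-order algorithm that uses $\widetilde{\mathcal O}(\mathcal N)$ oracle calls. It keeps a coarse affine model of every objective and uses these models both to sample objectives and to precondition its steps.
- We prove that $\widetilde\Omega(\mathcal N)$ calls are necessary, with no relation imposed among $m$, $\tau$ and $\epsilon$. The main new tool chains about $\epsilon^{-1/2}$ independent hard problems on the same $m$ objectives.
- For fixed $m$, the complexity is therefore $\widetilde\Theta(\epsilon^{-2}+\tau^{-2}\epsilon^{-1})$. For fixed $\tau$, we improve each complexity bound of FOSMO as follows (logarithms omitted).

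| Goal | FOSMO | This paper |
|---|---|---|
| Stationarity of $\Phi$, simplex weights | $m\epsilon^{-5/2}$ | $\epsilon^{-2}+m\epsilon^{-1/2}$ |
| Pareto stationarity, $c_1\le w_i\le c_2$ | $m^{7/2}\epsilon^{-5/2}$ | $\epsilon^{-2}+m\epsilon^{-1/2}$ |
| Pareto stationarity, simplex weights $w_i\ge c_w/m$ | $m^6\epsilon^{-5/2}$ | $m^4\epsilon^{-2}$ |

These gains concern oracle calls. Unlike FOSMO, our method has inner loops and batches, and it takes $\epsilon$ as an input.

## 2 Related Work

All rates below refer to the squared gradient norm.

**First-Order Bilevel Optimization.** For one objective with mean-square smooth samples, Kwon et al. (2023) obtained $\widetilde{\mathcal O}(\epsilon^{-5/2})$. The best known bound is $\mathcal O(\epsilon^{-2})$ (Kwon et al., 2024; Gu et al., 2026a; Chen et al., 2026). Such a run on every objective would cost $m\epsilon^{-2}$. Kwon et al. (2024) prove a matching lower bound for oracles that are reliable only near $y^*(x)$, and Gu et al. (2026b) settle the exponent without sample smoothness. Our instance for the term $\epsilon^{-2}$ adapts their idea of hiding a chain in the lower level. Multilevel debiasing (Blanchet & Glynn, 2015) was applied to bilevel problems by Hu et al. (2023) and Chen et al. (2025).

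**Multi-Objective Bilevel Optimization.** Gu et al. (2023) treat the worst-case objective by implicit differentiation. Ye et al. (2024) give a deterministic first-order method, and Zhang et al. (2025) combine hypergradients with Tchebycheff weights. FOSMO is the closest work to ours.

**Softmax Minimization.** For convex losses, Carmon & Hausler (2022) sample groups from softmax weights inside small balls, and Carmon et al. (2024) enlarge the balls by linearizing smooth losses. We borrow both ideas. We also use relative smoothness (Lu et al., 2018), prox-linear steps (Drusvyatskiy & Paquette, 2019), recursive regularization (Allen-Zhu, 2018), tree-based variance reduction (Arora et al., 2023), and the Poisson estimator (Beskos et al., 2006). Our lower bounds build on the probabilistic chains of Arjevani et al. (2023). Peng et al. (2026) also spread hidden directions over many random signs.

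## 3 Preliminaries

Throughout, $0<\tau\le1$ and $0\le w_i\le c_2$. Put $\Lambda=\lceil\log(m/(\tau\epsilon))\rceil$. A tilde hides fixed powers of $\Lambda$. With softmax weights $p_i(x)\propto e^{\psi_i(x)/\tau}$, we have $\nabla\Phi=\sum_ip_i\nabla\psi_i$.

**Definition 1** ($\epsilon$-stationarity). A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$.

**Definition 2** ($\epsilon$-Pareto stationarity). It is *$\epsilon$-Pareto stationary* if $\mathbb E\min_\omega\|\sum_i\omega_i\nabla\phi_i(\hat x)\|^2\le\epsilon$, where $\omega$ ranges over probability vectors.

**Definition 3** (Oracle complexity). A *call* specifies one index $i$ and at most four points $(x,y)$. The oracle draws fresh samples $\xi,\zeta$ and returns the values and gradients of $f_i(\cdot;\xi)$ and $g_i(\cdot;\zeta)$ at those points. The complexity of an algorithm is its expected number of calls.

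One FOSMO iteration makes $m$ calls.

## 4 Algorithm and Analysis

### 4.1 Algorithm

Under the assumptions below, the $\psi_i$ are uniformly Lipschitz and smooth. After dividing $\psi_i$ and $\tau$ by a common constant, we take both constants to be $1$.

A *surrogate at $x$ for temperature $\tau$* is a family of affine functions $\ell_i$ with
$$|\ell_i(x)-\psi_i(x)|\le\tau,\qquad\|\nabla\ell_i-\nabla\psi_i(x)\|\le\sqrt\tau.$$
On its *domain*, the ball $\mathbb B(x,\sqrt\tau)$, the errors $e_i=\psi_i-\ell_i$ satisfy

$$|e_i|\le3\tau,\qquad\|\nabla e_i\|\le2\sqrt\tau.\tag{3}$$

Let $\hat\Phi$ and $\hat p$ be the scalarization and the softmax weights of the $\ell_i$.

Consider $F=\Phi+\frac\lambda2\|\cdot-o\|^2$, with $\lambda\ge6$ and any center $o$, on a ball $\mathcal U$ inside the domain. Let $D$ be the Bregman divergence of the explicit convex function $\hat\Phi+\frac\lambda2\|\cdot\|^2$. The routine $\mathrm{Solve}(F,\mathcal U)$ starts at the center of $\mathcal U$ and takes $\mathcal O(\Lambda)$ steps

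$$u^+=\arg\min_{v\in\mathcal U}\ \langle G+\lambda(u-o),v\rangle+2L\,D(v,u).\tag{4}$$

Here $G$ estimates $\nabla\Phi(u)$ and $L$ is a numerical constant. Once $G$ is known, a step needs no oracle calls.

**Algorithm 1.** Set $R=\sqrt\epsilon/(C_1\Lambda)$ and $\eta=R/C_2$ for large constants $C_1,C_2$. Let $\Phi_0$ be (2) at the temperature $\tau_0=\max\{\tau,R^2\}$.

1. **Descent.** For $k=0,1,\dots$:
   - If $\lfloor\sqrt{\tau_0}/R\rfloor$ divides $k$, build a surrogate at $x_k$ for temperature $\tau_0$.
   - Set $x_{k+1}=\mathrm{Solve}(\Phi_0+3\|\cdot-x_k\|^2,\mathbb B(x_k,R))$.
   - If $\|x_{k+1}-x_k\|<R/2$, set $\bar x=x_k$ and leave the loop.
2. **Localization.** Set $F_0=\Phi+3\|\cdot-\bar x\|^2$, $d_0=\min\{R,\sqrt\tau/2\}$ and $u=\bar x$. If $d_0<R$, repeat $\mathcal O(\Lambda)$ times:
   - Build affine models $\ell_i$ at $u$ with value error at most $d_0^2/4$ and gradient error at most $d_0/2$.
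   - Replace $u$ by the minimizer of $\hat\Phi+3\|\cdot-\bar x\|^2+\|\cdot-u\|^2$.
3. **Refinement.** Build a surrogate at $u_0=u$ for temperature $\tau$. For $j=0,1,\dots$, while $d_j:=2^{-j}d_0>\tau R$, set
$$F_{j+1}=F_j+\frac R{2d_j}\|\cdot-u_j\|^2,\qquad u_{j+1}=\mathrm{Solve}(F_{j+1},\mathbb B(u_j,d_j)).$$
Return the last iterate.

The descent uses one of two estimators for $G$. If $m\le\tau_0^{-3/2}$, it tracks all values to accuracy $\eta\sqrt{\tau_0}/4$. Otherwise it tracks the gradient by sampling objectives from $\hat p$. Appendix B.2 specifies both.

### 4.2 Main Results

**Assumption 1** (Upper level). Each $f_i$ is $l_{f,1}$-smooth, $\|\nabla_yf_i\|\le l_{f,0}$, and $\|\nabla\phi_i\|\le C_\phi$.

**Assumption 2** (Lower level). Each $g_i$ is $l_{g,1}$-smooth, is $\mu_g$-strongly convex in $y$, and has an $l_{g,2}$-Lipschitz Hessian.

**Assumption 3** (Samples). Sample values and gradients are unbiased and have bounded variance. Sample gradients are Lipschitz in mean square.

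These are the assumptions of FOSMO, except that it asks for uniformly Lipschitz sample gradients, which is stronger. As in that work, hidden constants may depend on the constants above, on a bound for $\Phi(x_0)-\inf\Phi$, and on a bound for the initial errors $\|y_i^0-y_i^*(x_0)\|$. They do not depend on $m$, $\tau$, $\epsilon$ or the dimensions.

**Theorem 1.** *Under Assumptions 1–3, for all $m\ge1$, $\tau\in(0,1]$ and $\epsilon\in(0,1/2]$, Algorithm 1 returns an $\epsilon$-stationary point with oracle complexity $\widetilde{\mathcal O}(\mathcal N)$.*

**Corollary 1.** *For fixed $\tau$, the bounds in the last column of the table hold. With an expected budget of $mT$ calls, the cost of $T$ FOSMO iterations, one obtains $\mathbb E\|\nabla\Phi\|^2=\widetilde{\mathcal O}((mT)^{-1/2}+T^{-2})$.*

**Theorem 2.** *Take $w_i=1$ and $r_i=0$. There are numerical values of the problem constants and an $\epsilon_0>0$ with the following property. For all $m\ge2$, $\tau\in(0,1]$ and $\epsilon\le\epsilon_0$, any randomized algorithm that returns an $\epsilon$-stationary point on all instances, in all dimensions, has worst-case oracle complexity $\widetilde\Omega(\mathcal N)$.*

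*For fixed $\tau$ and small $\epsilon$, the bound $\widetilde\Omega(\epsilon^{-2}+m\epsilon^{-1/2})$ also holds with uniformly Lipschitz sample gradients.*

Theorem 2 concerns stationarity of $\Phi$, the criterion in FOSMO's main theorem. We claim no lower bound for the weaker Definition 2.

**Proof Sketch.** Two lemmas drive the upper bound. The first removes the lower level.

**Lemma 1.** *For $\beta\in(0,1/2)$, one can estimate $\psi_i(x)$ or $\nabla\psi_i(x)$ with an expected number of calls polynomial in $\log((2+\|x-x_0\|)/\beta)$. The estimate can be coupled with an unbiased one of variance at most $1$ so that the two differ with probability at most $\beta$.*

The second shows that Solve converges at a rate independent of $\tau$. It also tolerates relative errors in the weights of size $\eta/\sqrt\tau$, rather than $\eta$.

**Lemma 2.** *There are numerical constants $L,C,c_0$ with the following property. Suppose each $G$ in (4) is within $\eta$ of $\sum_i\tilde p_i\nabla\psi_i(u)$ for a probability vector $\tilde p$, and that either*

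*(i) $\tilde p=p(u)$, or*

*(ii) $\lambda=6$ and $|\tilde p_i/p_i(u)-1|\le\eta/\sqrt\tau\le c_0$ for all $i$.*

*Then every step satisfies*
$$L\,D(u^+,u)\le F(u)-F(u^+)+C\eta^2/\lambda.\tag{5}$$
*After $\mathcal O(\log(\lambda/\eta))$ steps, $F(u)-F(u^*)\le C\eta^2/\lambda$ and $\|u-u^*\|\le C\eta/\lambda$, where $u^*=\arg\min_{\mathcal U}F$.*

Inequality (5) limits how far the softmax weights travel, which makes them cheap to track. For the lower bound, we hide random signs in small offsets of the objective values and renew the offsets about $\epsilon^{-1/2}$ times. Full proofs are in Appendices B and C.

## 5 Conclusion

We have characterized the first-order complexity of smooth Tchebycheff bilevel optimization jointly in $m$, $\tau$ and $\epsilon$, up to logarithms. We have not optimized the dependence on the lower-level condition number, and we report no experiments. Whether a single-loop method can attain $\mathcal N$ remains open.

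## A Notations

Put $\rho=\sqrt\epsilon$. The letter $C$ denotes constants, and $\lesssim$ hides a constant times a fixed power of $\Lambda$.

The unbiased estimates of Lemma 1 are called *unit estimates*. A quantity is *obtained within $\alpha$ at cost $N$* if $\lesssim N$ fresh unit estimates, in expectation, give error at most $\alpha$ with probability at least $1-e^{-C\Lambda}$. Here $C$ may be any fixed constant.

Given a surrogate, define on its domain

$$A(u)=\sum_i\hat p_i(u)\,e^{e_i(u)/\tau}\,(1,\nabla\psi_i(u)),\qquad h(u,v)=\big\|\sqrt{\hat p(u)}-\sqrt{\hat p(v)}\big\|+\frac{\|u-v\|}{\sqrt\tau}.$$

The first coordinate of $A$ lies in $[e^{-3},e^3]$, and dividing the others by it gives $\nabla\Phi$. An estimate of $A$ thus gives one of $\nabla\Phi$ with comparable error.

Direct computation gives $D(v,u)=\tau\,\mathrm{KL}(\hat p(u)\|\hat p(v))+\frac\lambda2\|v-u\|^2$. Since $\mathrm{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|^2$,

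$$h(u,v)^2\le2D(v,u)/\tau.\tag{6}$$

## B Main Theoretical Proof

### B.1 Auxiliary Lemmas

**Lemma 3.** *Let $\alpha\le1$.*

*(a) A value $\psi_i(u)$, or a mixture $\sum_i\tilde p_i\nabla\psi_i(u)$ with known probabilities $\tilde p$, is obtained within $\alpha$ at cost $\alpha^{-2}$. An increment $\psi_i(v)-\psi_i(u)$ is obtained at cost $1+\|v-u\|^2\alpha^{-2}$.*

*(b) $A(u)$ is obtained within $\alpha$ at cost $(\tau\alpha)^{-2}$. An increment $A(v)-A(u)$ is obtained at cost $\alpha^{-2}+\tau^{-2}+h(u,v)^2(\tau\alpha)^{-2}$.*

**Lemma 4.** *Let $u_0,\dots,u_q$ arrive adaptively, with $q=e^{\mathcal O(\Lambda)}$ and consecutive distances $h_1,\dots,h_q$ in some metric. Suppose that, within $\alpha/(2+\log_2q)$, a function is obtained at $u_0$ at cost $N_0$, and its increment over distance $h$ is obtained at cost $N_1+N_2h^2$. Then it is obtained within $\alpha$ at all the points at total cost*
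$$N_0+qN_1+qN_2\sum_kh_k^2.$$
*In particular, along $T$ points with Euclidean steps at most $d$, where $\alpha\le d\le1$, a value $\psi_i$ is tracked within $\alpha$ at cost $(1+Td)\alpha^{-2}$.*

The remaining lemmas serve the lower bound, where $\epsilon$ is small and hence $\Lambda$ is large. Call $N$ *hard* if, for some distribution of instances, every algorithm making at most $N$ calls returns a point with $\|\nabla\Phi\|\ge4\rho$ with probability at least $1/3$. All instances start at the origin.

Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Define

$$\sigma(v)=\int_0^vS(4-2|a|)\,da,\qquad W(v)=\int_0^{|v|}S(2a-2)\,da,\qquad B(v)=-\int_0^vS(|a|-1)\,da.$$

These functions have the following properties.

- $\sigma$ is odd, $|\sigma|\le2$, $\sigma(v)=v$ for $|v|\le3/2$, and $\sigma'=0$ for $|v|\ge2$.
- $W$ is even, $W=0$ on $[-1,1]$, and $W'(v)=\operatorname{sign}v$ for $|v|\ge3/2$.
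- $B$ is nonincreasing, $B=0$ on $[-1,1]$, and $B'=-1$ for $|v|\ge2$.

A *block* of size $J$ has coordinates $t\in\mathbb R^J$ and independent uniform signs $s_j$. Its *summary* $z$ and *penalty* $V$ are

$$z=\frac{10}J\sum_js_j\sigma(t_j)\in[-20,20],\qquad V=\frac1J\sum_jW(t_j).$$

For a sequence of blocks, set $\gamma_k=S(3-z_k)\prod_{l<k}S(z_l-4)$. These gates have disjoint supports. If $k$ is the first index with $z_k<5$ and moreover $z_k\le2$, then $\gamma_k=1$ and all gates have zero derivative in the summaries.

**Lemma 5.** *(a) The functions $z$ and $V$, and any product of factors $S(\pm z_k+\mathrm{const})$ over distinct blocks of size $J$, have gradient $\mathcal O(J^{-1/2})$ and second and third derivatives $\mathcal O(1/J)$ in $t$.*

*(b) If $z<5$, at least $J/6$ coordinates have $s_jt_j\le1$. For each of them, $s_jW'(t_j)\le0$ and $\sigma'(t_j)-s_jW'(t_j)\ge1$. Hence $\|-a_1\nabla z+a_2\nabla V\|\ge\min\{a_1,a_2\}/(3\sqrt J)$ for $a_1,a_2\ge0$.*

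To bound information, we disclose signs as a run proceeds. A block is *open* once all its signs are disclosed, and *closed* before. Each block has a *width* $b\le1$ with $Jb^2\ge\Lambda^2$; the default is $b=1$. A point is *blind* if $|z|<b$ for every closed block.

The *masked run* answers each call, after that call's disclosures, with every closed summary replaced by the constant $0$. It also erases all undisclosed marks, which are defined below.

**Lemma 6.** *Let there be $e^{\mathcal O(\Lambda)}$ blocks and calls. Suppose that masking does not change the answer to a call whose points are blind when it is issued. Suppose also that, in the masked run, undisclosed signs stay independent and uniform given the history, and each closed block has at most $bJ/40$ disclosed signs. Then, with probability $1-o(1)$, the true and masked runs coincide and the output is blind.*

A *puzzle* has $K$ blocks of size $J\ge\Lambda^2$, with coordinates $t=u/\ell$ where $\ell\sqrt J\ge\rho$. Each sign owns $n$ pairs of objectives. One of these pairs is selected uniformly and independently, and the sign decides which member of the pair is *marked*. The objectives are

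$$\phi_i(u,\theta)=\phi_i^0(u,\theta)+\theta c\,\mathbf 1\{i\text{ is marked}\},\qquad\theta\in[0,1],\quad\rho^2\le c\lesssim1.$$

Writing $\Psi$ for their scalarization, we require three properties.

- **(P1)** The first and second derivatives of $\phi_i^0$ are $\lesssim1$. It depends on the random data only through the $z_k$, is constant in each $z_k$ on $[-1,1]$, and is deterministic at $\theta=0$.
- **(P2)** $\Psi\ge-C$ and $\Psi(0,1)\le C$.
- **(P3)** If $\|\nabla_u\Psi\|\le5\rho$, then $|\partial_\theta\Psi|\le\Lambda^2\rho$. If in addition $\theta=1$, then every $z_k\ge5$.

A *single-level* instance has $f_i(x,y)=\phi_i(x)$ and $g_i=y^2/2$.

**Lemma 7** (Chaining). *Given a puzzle with at most $m$ objectives and $\Lambda^2\rho\le1$, some $N\gtrsim KJn/(\rho c^2)$ is hard. The instances are single-level and have as many objectives as the puzzle. Their gap and value variance are $\mathcal O(1)$, and their first and second sample derivatives are $\lesssim1$ in mean square. They are noiseless if $c\ge1$.*

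### B.2 Proof of Theorem 1

We first work with unit estimates and assume that every estimate meets its tolerance.

**Descent.** Since $\Phi_0$ is $1$-weakly convex, $\Phi_0+3\|\cdot-x_k\|^2$ is $5$-strongly convex. For large $C_2$, Lemma 2 shows that $x_{k+1}$ is within $R^2/4$ of its minimum over $\mathbb B(x_k,R)$, and within distance $R/4$ of the minimizer.

If the loop continues, $\Phi_0$ therefore falls by at least $3R^2/4-R^2/4$. Also $0\le\Phi_0-\Phi\le R^2\log m$, so the gap of $\Phi_0$ is $\mathcal O(1)$. There are thus $\mathcal O(R^{-2})$ iterations.

At exit, the constrained minimizer is interior, so it is the global minimizer. Strong convexity and the bound on $\Phi_0-\Phi$ show that $u_0^*=\arg\min F_0$ satisfies
$$\|u_0^*-\bar x\|\le R(1+\sqrt{\log m}).$$
If $d_0=R$, then $\Phi_0=\Phi$ and the distance is at most $R$.

Summing (5) over all inner steps and applying (6) gives

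$$\sum h(u,u^+)^2\lesssim1/\tau_0.\tag{7}$$

**Localization.** Put $\nu=d_0/2$. The affine models at $u$ give $|\Phi(v)-\hat\Phi(v)|\le\|v-u\|^2+2\nu^2$ for all $v$. The function being minimized is $8$-strongly convex, so its minimizer $u^+$ satisfies
$$F_0(u^+)\le F_0(u_0^*)+2\|u_0^*-u\|^2-4\|u_0^*-u^+\|^2+4\nu^2.$$
Hence $\|u^+-u_0^*\|^2\le\frac12\|u-u_0^*\|^2+\nu^2$. Whether or not this loop is executed, we obtain $\|u_0-u_0^*\|\le d_0$.

**Refinement.** Let $u_j^*=\arg\min F_j$ and assume $\|u_j-u_j^*\|\le d_j$. Comparing $F_{j+1}$ at $u_{j+1}^*$ and at $u_j^*$ gives $\|u_{j+1}^*-u_j\|\le d_j$. All the balls lie in $\mathbb B(u_0,2d_0)$, which is inside the surrogate's domain. Lemma 2 applies with $\lambda\ge R/d_j$ and yields
$$\|u_{j+1}-u_{j+1}^*\|\le C\eta d_j/R\le d_{j+1}.$$

Let $n=\mathcal O(\Lambda)$ be the final index. Then $\|u_n^*-u_j\|\le2d_j$ for all $j\le n$. The equation $\nabla F_n(u_n^*)=0$ gives
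$$\|\nabla\Phi(u_n^*)\|\le6\|u_n^*-\bar x\|+2nR\le C\Lambda R.$$
Since $\Phi$ is $(2/\tau)$-smooth and $d_n\le\tau R$, we get $\|\nabla\Phi(u_n)\|\le\rho/2$ for large $C_1$.

**Cost of the surrogates in the descent.** There are $\mathcal O(1/(R\sqrt{\tau_0}))$ of them, and consecutive centers are at most $\sqrt{\tau_0}$ apart. Estimate each gradient afresh at cost $1/\tau_0$. Track each value from center to center within $\tau_0$ by Lemma 4. The total cost is $m/(R\tau_0^2)$.

**Cost of $G$ when $m\le\tau_0^{-3/2}$.** There are $\lesssim R^{-2}$ inner points, with steps at most $2R$. Track all values along them within $\eta\sqrt{\tau_0}/4$, at cost $m/(R^3\tau_0)$. The resulting softmax weights $\tilde p$ satisfy condition (ii) of Lemma 2, since $\eta/\sqrt{\tau_0}\le1/C_2$. Estimating $\sum_i\tilde p_i\nabla\psi_i$ within $\eta$ at all the points costs $R^{-4}$.

**Cost of $G$ when $m>\tau_0^{-3/2}$.** Each surrogate serves $q\lesssim\sqrt{\tau_0}/R$ inner points. Track $A$ along them by Lemmas 3(b) and 4, so that condition (i) holds. By (7), the total cost is

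$$\frac1{R\sqrt{\tau_0}}\cdot\frac1{\tau_0^2R^2}+\frac1{R^2}\Big(\frac1{R^2}+\frac1{\tau_0^2}\Big)+\frac{\sqrt{\tau_0}}R\cdot\frac1{\tau_0^2R^2}\cdot\frac1{\tau_0}\ \lesssim\ \frac1{R^4}+\frac1{\tau_0^{5/2}R^3}.$$

**Cost of the last two phases.** Their affine models cost $m/\tau^2$. Refinement needs $\mathcal O(\Lambda^2)$ gradients, each obtained afresh by Lemma 3(b) at cost $(\tau R)^{-2}$.

Up to powers of $\Lambda$, $R$ equals $\rho$ and $\tau_0$ equals $\bar\tau$. The costs therefore sum to $\widetilde{\mathcal O}(\mathcal N)$.

**Failures.** The algorithm aborts and returns $x_0$ if an operation is undefined. It does the same if the iteration count, the sum (7), or the distance from $x_0$ exceeds the bound established above. These quantities are observable, so the expected cost bound holds unconditionally.

The expected number of estimates is $e^{\mathcal O(\Lambda)}$. Take $\beta=e^{-C\Lambda}$ in Lemma 1. For large $C$, the probability that any coupling or tolerance fails is at most $\epsilon/2$. Since $\|\nabla\Phi\|\le1$, the output satisfies $\mathbb E\|\nabla\Phi\|^2\le\epsilon/4+\epsilon/2$. ∎

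### B.3 Proof of Corollary 1

For fixed $\tau$, $\mathcal N=\mathcal O(\epsilon^{-2}+m\epsilon^{-1/2})$. Solving for $\epsilon$ gives the stated rate.

The choice $\omega_i\propto p_iw_i$ gives $\|\sum_i\omega_i\nabla\phi_i\|\le\|\nabla\Phi\|/\min_iw_i$. Apply Theorem 1 with accuracy $\epsilon\min\{1,\min_iw_i^2\}$. ∎

### B.4 Proof of Theorem 2

Stop an algorithm of expected cost $N$ after $4N$ calls. If its original output is $\epsilon$-stationary, Markov's inequality shows that the stopped algorithm misses $\|\nabla\Phi\|<4\rho$ with probability at most $1/4+1/16<1/3$. It therefore suffices to show that each term of $\mathcal N$ is hard, up to powers of $\Lambda$.

An objective can be replaced by $k$ copies, each lowered by $\tau\log k$. This changes neither $\Phi$ nor the available information, so constructions with at most $m$ objectives suffice.

**Step 1: the term $(m+\rho^{-2})/\tau^2$.** On $\mathbb R$, take $n$ objectives equal to $x$ and $n$ equal to $-x$. Add $c=\tau\log(1+10n\rho)$ to one of them, chosen uniformly. In samples, multiply this offset by $\xi/p$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $p=\min\{1,c^2\}$. The variance is at most $1$, and
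$$\Phi'(x)=\tanh\big(x/\tau\pm\tfrac12\log(1+10\rho)\big).$$

For small $\rho$, no point has $|\Phi'|<4\rho$ for both signs. Within $n/(4p)$ calls, the offset is seen with probability at most $1/8$. The algorithm thus fails with probability at least $3/8$. Take $n=1$ and $n=\lfloor m/2\rfloor$.

Since $\mathcal N=\mathcal O(m\tau^{-2}\rho^{-4})$, this proves the theorem when $\rho$ exceeds a fixed negative power of $\Lambda$. From now on we assume $\rho\le\Lambda^{-C_0}$ for a large constant $C_0$.

**Step 2: the term $\rho^{-4}$.** Put $\lambda=\rho\Lambda$ and $a=12\rho\lambda$. Take $K=\lfloor1/a\rfloor$ blocks of size $J=\Lambda^2$, with $t=x/\rho$. Let $H=\sum_k(20-z_k)\gamma_k$. For a large constant $M$, use the single objective

$$f=aM\sum_k(B(z_k)+V_k)+y,\qquad g=\tfrac12y^2-a\lambda\,\sigma(y/\lambda)H.$$

By Lemma 5(a), the last term of $g$ has derivatives $\mathcal O(\rho)$ up to order two and $\mathcal O(1)$ at order three. Thus $g$ is strongly convex in $y$, and $y^*=aH$ because $|aH|\le\lambda$. The gap, the hypergradient and the Hessian of $f$ are $\mathcal O(1)$.

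Let $k$ be the first index with $z_k<5$. If $z_k\le2$, then $\partial H/\partial z_k=-1$. Otherwise $B'(z_k)=-1$ and $|\partial H/\partial z_k|\le C$. In both cases $\partial\Phi/\partial z_k\le-a$. Lemma 5(b) gives $\|\nabla\Phi\|\ge a/(3\lambda)=4\rho$ unless all $z_k\ge5$.

To sample $g$, replace each $s_{kj}$ in the factor $20-z_k$ by $\xi_{kj}/\rho$. Here the $\xi_{kj}\in\{\pm1\}$ are independent with means $\rho s_{kj}$. The sample is unbiased. Its last term has derivatives $\mathcal O(1)$ up to order two, so samples are uniformly smooth and have bounded variance.

Let $n=\lfloor10^{-4}\rho^{-2}\rfloor$, and open block $k$ after call $kn$ has been answered. While a block is closed, its coins affect masked answers only during the $n$ calls in which it is the first closed block. By Pinsker's inequality, the laws of $n$ coins under the two values of a sign are within total variation $1/80$. They can thus be generated from a common law with probability at least $79/80$, independently of the sign.

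Disclose at the outset every sign for which the common law is not used. By Hoeffding's inequality, with probability $1-o(1)$ no block has more than $J/40$ such signs. On this event Lemma 6 applies, because samples depend on the summaries only through $B$ and the gates. The last block is still closed after $Kn-1$ calls, so $Kn-1\gtrsim\rho^{-4}$ is hard.

**Reductions for the remaining terms.** If $m<3\Lambda^2$, Steps 1 and 2 cover both remaining terms, since $\tau^{-1}\rho^{-3}\le\rho^{-4}+\tau^{-2}\rho^{-2}$. So assume $m\ge3\Lambda^2$.

Steps 3 and 4 produce derivative bounds $\Lambda^{C}$ for an absolute $C$. To make these bounds constant, run the constructions with $\Lambda^{C}\rho$ in place of $\rho$ and substitute $x/\Lambda^{C}$ for $x$. This keeps $\tau$ and the gap, and it changes the lower bounds only by powers of $\Lambda$.

**Step 3: the term $m/(\bar\tau^2\rho)$.** If $\tau<\rho^4$, Step 1 dominates. Otherwise take
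$$K=1,\quad J=\Lambda^2,\quad n=\lfloor m/(2J)\rfloor,\quad\ell=\rho,\quad a=12\rho^2J,\quad c=4a+3\tau\Lambda.$$
Every pair owned by $s_j$ consists of

$$\phi^0_{j,\pm}=\mp\theta a\,\sigma(t_j)+aV-U(\theta),\qquad U(\theta)=\tau\log\big(2nJ-J+Je^{\theta c/\tau}\big).$$

In the selected pair, the member labelled $s_j$ is marked. Property (P1) holds because $U'\le c$ and $U''\le c^2/\tau\lesssim1$. Property (P2) follows from $|\Psi-aV|\le2a$.

For (P3), let $P$ be the total softmax weight of the marked objectives, and let $P_0=U'/c$. Their log-odds differ by at most $4a/\tau$, so $|P-P_0|\le\min\{1,a/\tau\}$. Hence, everywhere,
$$|\partial_\theta\Psi|\le2a+c|P-P_0|\le(6+3\Lambda)a\le\rho.$$

At $\theta=1$, the unmarked objectives have total weight at most $me^{-3\Lambda}\le1/(4J)$. Choose $j$ minimizing $s_jt_j$. Its marked objective has weight at least $3/(4J)$. If $s_jt_j\le1$, Lemma 5(b) gives
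$$s_j\partial_{t_j}\Psi\le-\frac{a\,\sigma'(t_j)}{2J}+\frac{a\,s_jW'(t_j)}J\le-\frac a{2J},$$
so $\|\nabla_u\Psi\|\ge6\rho$. Otherwise $z\ge10$. This proves (P3), and Lemma 7 yields the term.

For fixed $\tau$ and small $\epsilon$, we have $c\ge1$, so these instances are noiseless. Together with Steps 1 and 2, this proves the last assertion of the theorem.

**Step 4: the term $\min\{m,\bar\tau^{-3/2}\}/(\bar\tau\rho^3)$.** If $\tau<\Lambda\rho^2$, the term of Step 3 dominates up to logarithms. Otherwise take
$$J=\lfloor\min\{m/3,\Lambda^2/\tau\}\rfloor,\qquad K=\lfloor\min\{m/(3J),\tau^{-1/2}\}\rfloor,\qquad n=1,$$
$$\ell=\sqrt{\tau/J},\qquad\delta=2000\rho/\sqrt\tau,\qquad c=\tau\delta.$$
Then $\delta$ is small and $KJ\ge\min\{m,\tau^{-3/2}\}/C$.

Let $E(v)=S(|v|-2)\cosh v$. The function $\cosh-E$ is smooth, compactly supported, and takes values in $[0,11]$. Let $\pi$ be the probability vector with $\pi_k\propto e^{\Lambda\theta\gamma_k}$. For a large constant $M$, put $U=M\Lambda\delta\sum_k(\theta B(z_k)+V_k)$. Define $K(2J+1)\le m$ objectives by

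$$\phi^0_{k,j,\pm}=\tau\big[U+\log\pi_k\mp t_{kj}-\log(2J)\big],$$
$$\phi^0_{k,0}=\tau\Big[U+\log\pi_k+\log\Big(12-\frac1J\sum_j(\cosh-E)(t_{kj})\Big)\Big].$$

The objective $(k,j,s_{kj})$ is marked.

Each bracket has $t$-gradient $\lesssim1+\delta\sqrt{K/J}$ and $t$-Hessian $\lesssim1/J$. Its mixed derivatives are $\lesssim(1+\delta\sqrt K)/\sqrt J$, and its $\theta$-derivatives are $\lesssim1+\delta K$. Since $\tau/\ell=\sqrt{\tau J}\le\Lambda$, $\tau/\ell^2=J$ and $\tau K\le1$, property (P1) follows.

For the remaining properties, flip coordinates so that all signs are $+1$. Summing the exponentials gives

$$\Psi/\tau=U+\log(12+Y),\qquad Y=\sum_k\pi_kY_k,\qquad Y_k=\frac1J\sum_j\varphi(t_{kj}),$$

where $\varphi(v)=E(v)+\frac12(e^{\theta\delta}-1)e^{-v}\ge0$. Since $\tau\delta K\le2000\rho$, property (P2) holds. Using $\tanh2>1/2$, we also have

$$\varphi\le8\delta\ \text{ on }[-2,2],\qquad\operatorname{sign}(v)\,\varphi'(v)\ge\varphi(v)/2-\delta\ \text{ for }|v|>2.$$

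Now suppose $\|\nabla_u\Psi\|\le5\rho$. This is equivalent to

$$\|\nabla_t(\Psi/\tau)\|\le\frac{\delta}{400\sqrt J}.\tag{8}$$

*Bounding $Y$.* Let $I=\{(k,j):|t_{kj}|>2\}$ and $X=\frac1J\sum_I\pi_k\varphi(t_{kj})$. The summaries are constant in these coordinates, so for $(k,j)\in I$,
$$J\operatorname{sign}(t_{kj})\,\partial_{t_{kj}}(\Psi/\tau)\ge\delta+\frac{\pi_k\varphi(t_{kj})}{2(12+Y)}.$$
Sum over $I$ and apply Cauchy–Schwarz with (8):
$$\frac{\delta|I|}J+\frac X{2(12+Y)}\le\delta\sqrt{\frac{|I|}J}\le\frac{\delta|I|}J+\frac\delta4.$$
Combined with $Y\le8\delta+X$, this gives $Y\le15\delta$.

*The derivative in $\theta$.* We have $|\partial_\theta\log\pi_k|\le\Lambda$ and $0\le\partial_\theta\varphi\le2\delta(\varphi+11)$. Therefore $|\partial_\theta\Psi|\le C\Lambda\tau\delta K\le\Lambda^2\rho$.

*The case $\theta=1$.* Suppose $k$ is the first index with $z_k<5$. Consider any of the at least $J/6$ coordinates with $t_{kj}\le1$. There $\varphi'\le-\delta/6$, and

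$$J\,\partial_{t_{kj}}\frac\Psi\tau=10\sigma'\Big[M\Lambda\delta B'(z_k)+\frac{\sum_lY_l\,\partial_{z_k}\pi_l}{12+Y}\Big]+M\Lambda\delta W'+\frac{\pi_k\varphi'}{12+Y}.$$

If $z_k\ge2$, then $B'=-1$. The fraction in the bracket is $\mathcal O(\Lambda\delta)$, because $|\partial_{z_k}\pi_l|\le C\Lambda\pi_l$ and $Y\le15\delta$. For large $M$, Lemma 5(b) makes the right side at most $-\delta$.

If $z_k<2$, that fraction vanishes and $\pi_k\ge1/2$. The right side is then at most $-\delta/156$.

Either way $\|\nabla_t(\Psi/\tau)\|\ge\delta/(156\sqrt{6J})$, which contradicts (8). Thus (P3) holds. Lemma 7 gives a hard $N\gtrsim KJ/(\tau\rho^3)$, as required. ∎

## C Proof of the Auxiliary Lemmas

### C.1 Proof of Lemma 1

Drop the index $i$. Expression (1) is Lipschitz in $(x,y)$, since it is a Lipschitz map minus a product of bounded Lipschitz maps. The map $y^*$ is $(l_{g,1}/\mu_g)$-Lipschitz. Hence $\phi$ is smooth.

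We first build an estimate $X_n$ of $\psi(x)$ or $\nabla\psi(x)$ with mean squared error $\mathcal O(1/n)$. Put $\gamma=1/(nl_{g,1})$. Stochastic gradient descent on $g(x,\cdot)$ satisfies
$$\mathbb E\|y^+-y^*\|^2\le(1-\gamma\mu_g)\|y-y^*\|^2+C\gamma^2.$$
After $\mathcal O(n\log(n(2+\|x-x_0\|)))$ steps from $y^0$, it gives $\hat y$ with $\mathbb E\|\hat y-y^*\|^2=\mathcal O(1/n)$. Averaging $n$ samples of $f(x,\hat y)$ handles the value.

For the gradient, condition on $\hat y$. For $\|v\|\le l_{f,0}/\mu_g$, put
$$Z(v)=\nabla f(x,\hat y;\xi)-\sqrt n\,\big[\nabla g(x,\hat y+v/\sqrt n;\zeta)-\nabla g(x,\hat y;\zeta)\big].$$
Its variance is $\mathcal O(1)$ by Assumption 3. By Assumption 2, its mean is within $\mathcal O(n^{-1/2})$ of $(\nabla_xf-\nabla^2_{xy}g\,v,\ \nabla_yf-\nabla^2_{yy}g\,v)$, evaluated at $(x,\hat y)$.

Iterate $v\leftarrow v+\gamma Z_y(v)$, projecting onto the ball of radius $l_{f,0}/\mu_g$. This ball contains $v^\circ=[\nabla^2_{yy}g]^{-1}\nabla_yf$. Young's inequality gives
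$$\mathbb E\|v^+-v^\circ\|^2\le(1-\gamma\mu_g)\|v-v^\circ\|^2+C\gamma/n+C\gamma^2.$$
After $\mathcal O(n\log2n)$ steps, average $n$ copies of $Z_x(v)$. Since (1) is Lipschitz, the mean squared error is $\mathcal O(1/n)$.

Now take independent $\chi_j\sim\mathrm{Bernoulli}(2^{-j})$ and independent copies of these estimates, and form
$$X_1+\sum_{j=1}^{j_*}2^j\chi_j\,(X_{2^j}-X'_{2^{j-1}}).$$
Only terms with $\chi_j=1$ are computed. The mean is $\mathbb EX_{2^{j_*}}$, the variance is $\mathcal O(j_*)$, and the expected cost is polynomial in $j_*$ and $\log(2+\|x-x_0\|)$.

Average $\mathcal O(j_*)$ copies to obtain $X$ with variance at most $1/2$. Choose $j_*=\mathcal O(\log(1/\beta))$ so that its bias $b$ has $\|b\|^2\le\beta/2$. For an independent $\chi\sim\mathrm{Bernoulli}(\beta)$, the variable $X-b\chi/\beta$ is the required unbiased estimate. ∎

### C.2 Proof of Lemma 2

Almost everywhere along a segment with direction $d$, the second derivative of $\Phi$ is within $\|d\|^2$ of $\tau^{-1}\mathrm{Var}_p\langle\nabla\psi_i,d\rangle$. The second derivative of $\hat\Phi$ is $\tau^{-1}\mathrm{Var}_{\hat p}\langle\nabla\ell_i,d\rangle$.

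By (3), $p_i/\hat p_i\in[e^{-6},e^6]$. Using $\mathrm{Var}(X)=\min_a\mathbb E(X-a)^2$ and the bound on $\nabla e_i$, we get
$$\tfrac12e^{-6}\hat\Phi''-5\|d\|^2\le\Phi''\le2e^6\hat\Phi''+9\|d\|^2.$$
Since $\lambda\ge6$, there are numerical constants $L>\mu>0$ with
$$2\mu D(v,u)\le F(v)-F(u)-\langle\nabla F(u),v-u\rangle\le(L-\mu)D(v,u).$$

We next bound the effect of the error in $G$. Let $d=v-u$ and $D=D(v,u)$. Put $X_i=\langle\nabla\ell_i-\nabla\hat\Phi(u),d\rangle/\tau$. Under $\hat p(u)$, we have $\mathbb EX=0$ and $\kappa:=\log\mathbb Ee^X\le D/\tau$.

If $\kappa\le1$, then $\mathbb EX_+^2\le2(e^\kappa-1)\le4\kappa$. If $\kappa>1$, then $\mathbb EX_+\le\log(1+e^\kappa)\le2\kappa$. Thus $\mathbb E|X|\le4(\sqrt\kappa+\kappa)$. In case (ii), since $\sum_i(\tilde p_i-p_i)=0$,
$$\Big|\sum_i(\tilde p_i-p_i)\langle\nabla\psi_i,d\rangle\Big|\le\frac\eta{\sqrt\tau}\big(e^6\tau\,\mathbb E|X|+2\sqrt\tau\|d\|\big)\le C\eta\sqrt D+Cc_0D.$$

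The remaining error contributes at most $\eta\|d\|\le\eta\sqrt{2D/\lambda}$. For small $c_0$, both cases give $|\langle G-\nabla\Phi(u),d\rangle|\le\mu D+\beta$, where $\beta=C\eta^2/\lambda$.

Combine these bounds with the optimality condition of (4) and the three-point identity for $D$. For every $v\in\mathcal U$,
$$F(u^+)+LD(u^+,u)\le F(v)+(2L-\mu)D(v,u)-2LD(v,u^+)+2\beta.$$
Taking $v=u$ gives (5). Taking $v=u^*$ gives
$$D(u^*,u^+)\le\Big(1-\frac\mu{2L}\Big)D(u^*,u)+\frac\beta L.$$
Initially $D(u^*,u)=\mathcal O(\lambda)$, so it is $\mathcal O(\beta)$ after $\mathcal O(\log(\lambda/\eta))$ steps. This gives the distance bound. One further step gives the bound on $F$. ∎

### C.3 Proof of Lemma 3

We use the geometric median of means (Minsker, 2015). Given a random vector of variance at most $v$, it estimates the mean within $\alpha$, with probability $1-\beta$, from $\mathcal O((1+v/\alpha^2)\log(1/\beta))$ independent copies.

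(a) Values are immediate. For a mixture, first draw $i\sim\tilde p$. For an increment, take the inner product of $v-u$ with a unit gradient estimate at a uniform point of the segment. This is unbiased and has second moment at most $2\|v-u\|^2$.

(b) Let $X_1,X_2,\dots$ be independent copies of a scalar $X$ with bounded mean and variance, and let $n\sim\mathrm{Poisson}(1)$. The product $\prod_{j\le n}(1+X_j)$ has mean $e^{\mathbb EX}$ and second moment $\exp(2\mathbb EX+\mathbb EX^2)=\mathcal O(1)$.

By (3), this gives an unbiased estimate $P$ of $e^{e_i(u)/\tau}$ with bounded second moment, from $\mathcal O(\tau^{-2})$ unit values in expectation. Draw $i\sim\hat p(u)$ and multiply $P$ by $(1,G_i(u))$, where $G_i$ is an independent unit gradient estimate. This proves the first claim.

For the increment, put $h=h(u,v)+\alpha=\mathcal O(1)$ and draw $i\sim\pi=(\hat p(u)+\hat p(v))/2$. The exponent $(e_i(v)-e_i(u))/\tau$ has magnitude at most $2h$. By the segment estimator in (a), its exponential has an unbiased estimate $P'$ with bounded second moment and expected cost $\mathcal O(1+h^2/\tau)$.

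For this fixed $i$, let $Y$ be the average of $\lceil h^{-2}\rceil$ independent copies of
$$\frac{\hat p_i(v)}{\pi_i}\,P'\,(1,G_i(v))-\frac{\hat p_i(u)}{\pi_i}\,(1,G_i(u)),$$
with all factors independent. Given $i$, its variance is $\mathcal O(h^2)$ and its mean has norm $\mathcal O(h+|\hat p_i(v)-\hat p_i(u)|/\pi_i)$. Also,
$$\sum_i\frac{(\hat p_i(v)-\hat p_i(u))^2}{\pi_i}\le4h^2.$$
With an independent $P$, the product $PY$ is therefore unbiased for $A(v)-A(u)$. It has second moment $\mathcal O(h^2)$ and expected cost $\mathcal O(\tau^{-2}+h^{-2})$. Use $\lesssim h^2/\alpha^2$ copies. ∎

### C.4 Proof of Lemma 4

Let $n(k)$ be the largest power of two dividing $k$. Estimate the function at $u_k$ by adding a fresh increment to its estimate at $u_{k-n(k)}$. Each estimate contains at most $2+\log_2q$ terms, which gives the accuracy.

For fixed $n$, the intervals $(k-n,k]$ with $n(k)=n$ are disjoint. By Cauchy–Schwarz, the squared distances across them sum to at most $n\sum_kh_k^2$. The possible values of $n$ sum to at most $2q$, which gives the cost.

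For the last claim, restart every $\lceil1/d\rceil$ points. By Lemma 3(a), each run costs $\alpha^{-2}$. ∎

### C.5 Proof of Lemma 5

(a) Direct differentiation gives the bounds for $V$ and for the whole vector of summaries, since blocks use disjoint coordinates.

For a product with factors $S_k$, put $\Sigma=\sum_k(1-S_k)$. As $1-S$ is nonnegative with bounded second derivative, $(S')^2\le C(1-S)$. Hence, for a unit vector $v$, $\sum_k|S_k'v_k|\le C\sqrt\Sigma$. Also $\sum_k|S_k^{(r)}||v_k|^r\le C$ for $r=2,3$.

A product omitting at most three factors is at most $e^{3-\Sigma}$. By Leibniz's rule, the derivatives up to order three in the summaries are at most $C(1+\Sigma)^{3/2}e^{-\Sigma}\le C$. The chain rule completes the proof.

(b) If a fraction $a$ of the coordinates have $s_jt_j\le1$, then $z\ge10(1-3a)$. So $z<5$ forces $a>1/6$. We have $\sigma'=1$ on $[-3/2,1]$, $W'=-1$ below $-3/2$, and $W'\le0$ below $1$. Each such coordinate of $-a_1\nabla z+a_2\nabla V$ therefore has magnitude at least $\min\{a_1,a_2\}/J$. ∎

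### C.6 Proof of Lemma 6

Condition on the history of the masked run and fix a newly chosen point. The disclosed signs of a closed block contribute at most $b/2$ to $|z|$. Hoeffding's inequality gives
$$\Pr(|z|\ge b)\le2e^{-Jb^2/3200}\le2e^{-\Lambda^2/3200}.$$
By a union bound, all queries and the output are blind with probability $1-o(1)$. On that event, the two runs agree by induction on the calls. ∎

### C.7 Proof of Lemma 7

**Construction.** Put $\kappa=\Lambda^2\rho$, $Q=\lfloor1/\kappa\rfloor$ and $b=\rho/\Lambda$. Draw independent copies $q=0,\dots,Q-1$ of the puzzle, all on the same variable $u$ and the same objectives. Let $\Gamma_q(u)=\prod_kS(z_k^{(q)}-4)$.

Add $Q$ *transit blocks* of width $b$ and size $J'=\lceil\Lambda^2/b^2\rceil$. The coordinates of transit block $q$ are $\sqrt{J'}x^{(q)}$, and the upper variable is $x=(u,x^{(1)},\dots,x^{(Q)})$. Denote the summaries and penalties of these blocks by $\zeta_q$ and $V_q$, and set $\zeta_0=5$. The gates
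$$\chi_q=S(\zeta_q-4)\prod_{l>q}S(3-\zeta_l),\qquad0\le q<Q,$$
have disjoint supports. For a large constant $M$, define

$$\phi_i(x)=\phi_i^0(u,0)+\sum_{q<Q}\big[\phi_i^{(q)}(u,\chi_q)-\phi_i^0(u,0)\big]+\mathcal C(x),$$

$$\mathcal C=M\kappa\sum_{q=1}^Q\big[bB(\zeta_q/b)+V_q\big]-24\rho b\sum_{q<Q}\chi_q\Gamma_q\Big(2+\sigma\Big(\frac{\zeta_{q+1}}{2b}\Big)\Big).$$

Then $\Phi=\Psi^{(q)}(u,\chi_q)+\mathcal C$ on the support of $\chi_q$, and $\Phi=\Psi(u,0)+\mathcal C$ outside all the supports.

By Lemma 5(a), the functions $\zeta_q$, $V_q$ and $\chi_q$ have bounded first and second derivatives in $x$. Those of $\Gamma_q$ are $\mathcal O(\rho^{-1})$ and $\mathcal O(\rho^{-2})$. The first sum in $\mathcal C$ is separable, and at most one term of the second is active at any point. With (P1), the first and second derivatives of $\phi_i$ are therefore $\lesssim1$. By (P2) and $\kappa Q\le1$, the gap is $\mathcal O(1)$.

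The marks contribute $c\sum_q\chi_q\mathbf 1\{i\text{ is marked in copy }q\}$ to $\phi_i$. In samples, multiply this term by $\xi/p$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $p=\min\{1,c^2\}$. This gives the stated sample bounds.

**Stationary points have $\zeta_Q\ge5$.** Suppose $\|\nabla\Phi\|<4\rho$. Since $\|\nabla_u\mathcal C\|\le Cb\le\rho$, property (P3) applies to the active copy, if there is one. By Lemma 5(b), no transit block can have both $\zeta_q<5$ and $\partial\Phi/\partial\zeta_q\le-12\rho$.

Let $q$ be the last index with $\zeta_q\ge2$. If $\zeta_q<5$, then
$$\partial\Phi/\partial\zeta_q\le-M\kappa+C\kappa\le-12\rho,$$
which is impossible.

If $\zeta_q\ge5$ and $q<Q$, then $\chi_q=1$ and all gates have zero derivative. Property (P3) gives $\Gamma_q=1$. Hence
$$\frac{\partial\Phi}{\partial\zeta_{q+1}}=M\kappa B'\Big(\frac{\zeta_{q+1}}b\Big)-12\rho\,\sigma'\Big(\frac{\zeta_{q+1}}{2b}\Big)\le-12\rho.$$
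Since $\zeta_{q+1}<2$, this is also impossible. Thus $\zeta_Q\ge5$.

**Disclosure.** A call *addresses* a sign of copy $q$ if it queries one of that sign's objectives at a point in the support of the masked $\chi_q$. A call addresses at most four signs. We use three rules.

1. Disclose a sign and its mark when an addressing call has $\xi=1$ and queries either member of the selected pair.
2. Open a puzzle block, with all its marks, once more than $J/40$ of its signs are disclosed.
3. Open transit block $q+1$ once transit block $q$ and all blocks of copy $q$ are open. Transit block $0$ counts as open.

Rule 1 does not depend on the value of the sign, so undisclosed signs stay independent and uniform. If transit block $q+1$ is closed, then $\chi_q\Gamma_q$ vanishes near every blind point. All other occurrences of closed summaries are locally constant at such a point. Any mark that affects an answer is disclosed by Rule 1. The hypotheses of Lemma 6 therefore hold.

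**Counting.** In the masked run, call a sign *cheap* if Rule 1 discloses it within its first $\lfloor n/(400p)\rfloor$ addressing calls. Until a sign is disclosed, the run does not depend on which of its $n$ pairs was selected. Each sign is thus cheap with probability at most $1/400$. By Markov's inequality, with probability at least $4/5$, at most $QKJ/80$ signs are cheap.

Opening transit block $Q$ requires more than $QKJ/40$ disclosures by Rule 1. On the event above, this takes more than
$$N=\frac14\cdot\frac{QKJ}{80}\cdot\frac n{400p}\gtrsim\frac{KJn}{\rho c^2}$$
calls. By Lemma 6, an algorithm making at most $N$ calls returns a point with $|\zeta_Q|<b$ with probability at least $4/5-o(1)$. At that point $\|\nabla\Phi\|\ge4\rho$, so $N$ is hard. ∎
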